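\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bbt}{\bar{\bm{\theta}}}

\title{DR-DSGD Revisited: A Short Convergence Proof for\\ Distributionally Robust Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a one-page proof of the convergence theorem of Ben Issaid, Elgabli and Bennis for Distributionally Robust Decentralized Stochastic Gradient Descent (DR-DSGD). The update direction of DR-DSGD is biased, but it is built from two unbiased estimates. Bounding its error by theirs before taking expectations handles bias, noise and disagreement among devices in a single step. The resulting bound has smaller constants, and the learning rate need not depend on the graph. It gives the rate $\mathcal{O}(1/\sqrt{KT}+K/T)$ for $K$ devices and $T$ iterations, for every regularization parameter $\mu>0$. One factor in the published inequality comes from a multiplication slip, and we show that the inequality as printed is false for large $\mu$. We prove the corrected inequality for all $\mu$, the printed inequality for $\mu\le1$, and the published $\mu$-free inequality for $\mu\ge1$.
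\end{abstract}

\section{Introduction}
In decentralized learning, devices train a common model by exchanging parameters with their neighbors in a graph. When their data differ, a model with a small average loss may still serve some of them badly. DR-DSGD \citep{dr} addresses this by multiplying the stochastic gradient of each device by the exponential of its mini-batch loss. The main theorem of that work bounds the average squared gradient norm of a non-convex robust objective along the iterates.

The exponential weight makes the update biased, and the original proof spends several pages on the consequences. It uses a lemma on powers of the mixing matrix, three estimates for the exponential, and two separate four-term decompositions of the gradient error. It also unrolls the consensus recursion into a double sum of cross terms. This leads to an inequality with the consensus error on both sides, which is solved by restricting the learning rate in terms of the graph. We show that much less is needed.

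\paragraph{Summary of Contributions.}
\begin{itemize}
\item We give a \textbf{short, self-contained proof} (Theorem \ref{thm}). It consists of one two-term identity, one scalar induction and the usual descent inequality. The bias and the variance of the update are never computed.
\item We recover the \textbf{results of \citet{dr} with their explicit constants} (Corollaries \ref{cor:form} and \ref{cor:rate}), under the sole step-size condition $\eta L_F\le1$, where $L_F$ is the smoothness constant of the objective. For $\mu>1$, one factor in the network term of their Theorem 1 is corrected.
\item We show that \textbf{a correction is unavoidable} (Proposition \ref{prop}). A two-device example violates the printed inequality and attains our network term up to a constant.
\end{itemize}

\paragraph{Paper Organization.}
Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:prob} recalls the problem and the algorithm. Section \ref{sec:idea} gives the identity behind the proof. The results are stated in Section \ref{sec:conv} and the example in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes. All proofs are in the appendix, where the main argument occupies Appendices \ref{app:l1}--\ref{app:thm}.

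\section{Related Works}\label{sec:rel}
\paragraph{Robust Federated Learning.}
\citet{mohri} proposed to train against the worst mixture of the local distributions. \citet{huang} reduced the Kullback--Leibler (KL) regularized version to a compositional problem and analyzed the exponentially weighted update with a server. Besides \citet{dr}, theirs is the closest argument to ours. They bound the drift by the size of the updates, and their error estimate contains the same combination of constants as our $b$ in \eqref{abv}. They split the error into five terms, one due to a random outer function, and assume that every sampled gradient is bounded and Lipschitz. Our Lemma \ref{lem:one} is a two-term version of that estimate which needs neither assumption. Other robust algorithms over graphs are studied by \citet{zecchin} and \citet{bai}.

\paragraph{Biased Stochastic Gradients.}
General analyses start from separate bounds on the bias and the variance of an oracle. See \citet{ajalloeian} for one machine, \citet{jiang} for decentralized SGD, and \citet{xu} for a momentum tracking method. To treat DR-DSGD in this way, one must first establish such bounds and the smoothness of each local objective, and then carry out the general analysis. We are not aware of an earlier proof of the theorem of \citet{dr} other than their own. The descent inequality that we use is standard in this literature, and they use it too.

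\paragraph{Decentralized Learning.}
It is classical that updates of bounded size keep the local models within $\mathcal{O}(\eta)$ of their average \citep{nedic,yuan}. Lemma \ref{lem:two} is the mean-square form of that argument. It is also known that a constant step size shifts the limit of decentralized gradient descent when the devices are heterogeneous \citep{yuan,versini}. Our example is an explicit instance of this effect.

\section{Notations \& Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $K\times K$ identity is $\bm I$, and $\bm J$ is the $K\times K$ matrix whose entries all equal $1/K$.

\subsection{Problem Formulation}
Device $i\in\{1,\dots,K\}$ has a distribution $\mathcal D_i$ and a risk $f_i(\x)=\E_{\xi\sim\mathcal D_i}[\ell(\x,\xi)]$ on $\R^d$. As usual, the loss is differentiable and $\nabla f_i(\x)=\E[\nabla\ell(\x,\xi)]$. For $\mu>0$, the KL-regularized robust problem amounts to minimizing
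\begin{align}
F=\frac1K\sum_{i=1}^K F_i,\qquad F_i=e^{f_i/\mu},\qquad\text{with}\quad \nabla F_i=\frac1\mu e^{f_i/\mu}\nabla f_i .
\end{align}
From $B$ independent samples $\xi_1,\dots,\xi_B\sim\mathcal D_i$, device $i$ forms
\begin{align}
\hat f_i(\x)=\frac1B\sum_{j=1}^B\ell(\x,\xi_j),\qquad \bm g_i(\x)=\nabla\hat f_i(\x),\qquad \bm u_i(\x)=\frac1\mu e^{\hat f_i(\x)/\mu}\bm g_i(\x).
\end{align}
Let $\bt^t=[\bt_1^t,\dots,\bt_K^t]$ collect the local models, and let $\bm U^t=[\bm u_1(\bt_1^t),\dots,\bm u_K(\bt_K^t)]$ be computed from mini-batches independent of the past. DR-DSGD with learning rate $\eta>0$ is the recursion
\begin{align}\label{update}
\bt^{t+1}=(\bt^t-\eta\bm U^t)\bm W,\qquad \bt_1^0=\dots=\bt_K^0 .
\end{align}
The mixing matrix $\bm W$ is symmetric and doubly stochastic. It is either deterministic, or redrawn from a fixed law at each iteration, independently of everything else. The column averages $\bbt^t$ of $\bt^t$ and $\bar{\bm u}^t$ of $\bm U^t$ therefore satisfy $\bbt^{t+1}=\bbt^t-\eta\bar{\bm u}^t$. Our goal is to bound
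\begin{align}
R_T=\frac1T\sum_{t=1}^T\E\|\nabla F(\bbt^t)\|^2 .
\end{align}

\section{Proposed Approach}\label{sec:idea}
The analysis has to compare the direction $\bm u_i(\x)$, computed at a local model $\x$, with the true gradient $\nabla F_i(\z)$ at the average model $\z$. The proofs of \citet{huang} and \citet{dr} pass through intermediate quantities, changing either the point or the sampling in one factor at a time. We change both at once:
\begin{align}\label{key}
\mu\big(\bm u_i(\x)-\nabla F_i(\z)\big)
=e^{\hat f_i(\x)/\mu}\big(\bm g_i(\x)-\nabla f_i(\z)\big)+\big(e^{\hat f_i(\x)/\mu}-e^{f_i(\z)/\mu}\big)\nabla f_i(\z).
\end{align}
For every mini-batch, the right-hand side is controlled by $\bm g_i(\x)-\nabla f_i(\z)$ and $\hat f_i(\x)-f_i(\z)$. These are ordinary sample means. The mean square of each is a variance of order $1/B$ plus a squared mean of order $\|\x-\z\|^2$. The correlation between the weight and the gradient never enters, and no mini-batch is evaluated at two different points.

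\section{Convergence Analysis}\label{sec:conv}
We work under the assumptions of \citet{dr}. They hold for all $i$ and all $\x,\z\in\R^d$, with $\xi\sim\mathcal D_i$ and positive constants.

\medskip\noindent
\textbf{Assumption 1. (Smoothness)} $\nabla F$ is $L_F$-Lipschitz, and $\E\|\bm g_i(\x)-\bm g_i(\z)\|\le L_1\|\x-\z\|$.

\smallskip\noindent
\textbf{Assumption 2. (Bounded Gradients)} $\|\nabla f_i(\x)\|\le G_1$.

\smallskip\noindent
\textbf{Assumption 3. (Bounded Variances)} $\E|\ell(\x,\xi)-f_i(\x)|^2\le\sigma_1^2$ and $\E\|\nabla\ell(\x,\xi)-\nabla f_i(\x)\|^2\le\sigma_2^2$.

\smallskip\noindent
\textbf{Assumption 4. (Bounded Loss)} $|\ell(\x,\xi)|\le M$. We write $F_{\inf}=\inf F\ge0$.

\smallskip\noindent
\textbf{Assumption 5. (Mixing)} $\rho=\|\E[\bm W^\top\bm W]-\bm J\|<1$.

\begin{remark}
Assumptions 3 and 4 are written in the form in which \citet{dr} use them. Their proof bounds the variance of $\bm g_i$ by a constant over $B$, so $\sigma_2^2$ refers to one sample. They call the loss bounded but display only $\E|\ell|\le M$. Their constants are derived from the pointwise bound, without which $\E e^{\ell/\mu}$ can be infinite. From the second part of Assumption 1, we need only that $\nabla f_i$ is $L_1$-Lipschitz, which follows by Jensen's inequality.
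\end{remark}

Let $H=\sup e^{\ell/\mu}\le e^{M/\mu}$, and define
\begin{align}\label{abv}
a=\frac{2H^2(\mu^2\sigma_2^2+G_1^2\sigma_1^2)}{\mu^4},\qquad
b=\frac{2H^2(\mu^2L_1^2+G_1^4)}{\mu^4},\qquad
v=\frac H\mu\sqrt{G_1^2+\frac{\sigma_2^2}{B}} .
\end{align}
The first lemma concerns a single device.

\begin{lemma}\label{lem:one}
For fixed $\x,\z\in\R^d$, we have $\E\|\bm u_i(\x)\|^2\le v^2$ and
\begin{align}
\E\|\bm u_i(\x)-\nabla F_i(\z)\|^2\le\frac aB+b\|\x-\z\|^2 .
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:l1}.
\end{proof}

The second lemma bounds the disagreement among the devices.

\begin{lemma}\label{lem:two}
For every $\eta>0$ and every $t\ge0$,
\begin{align}\label{cons}
c_t:=\Big(\frac1K\sum_{i=1}^K\E\|\bt_i^t-\bbt^t\|^2\Big)^{1/2}\le\frac{\eta v\sqrt\rho}{1-\sqrt\rho}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:l2}.
\end{proof}

Together with the descent inequality, they give the main theorem.

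\begin{theorem}\label{thm}
Under Assumptions 1--5, if $\eta L_F\le1$, then for all $\mu>0$ and $T,B\ge1$,
\begin{align}\label{main}
R_T\le\frac{2(\E F(\bbt^1)-F_{\inf})}{\eta T}+\frac aB+\frac{\rho\,\eta^2\,b\,v^2}{(1-\sqrt\rho)^2}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

We now weaken \eqref{main} to the form used by \citet{dr}. Their constants are
\[
G_\mu=\max\{G_1,G_2(\mu)\},\qquad L_\mu=\max\{L_F,L_1,L_2(\mu)\},\qquad \sigma_\mu=\max\{\sigma_1,\sigma_2,\sigma_3(\mu)\}.
\]
With $m=M/\mu$, and with $e^M$ as the Lipschitz constant of $\exp$ on $[-M,M]$, their Appendix A.5 sets
\[
G_2(\mu)=e^{m+m^2/2},\qquad L_2(\mu)=e^{m},\qquad \sigma_3(\mu)^2=2\big(e^{2m+m^2}+e^{2m}\big).
\]
Put $S_\mu=8\sigma_\mu^2(L_\mu^2+1)+G_\mu^2$ and
\begin{align*}
P_1=\frac{2(\E F(\bbt^1)-F_{\inf})}{\eta T},\qquad
P_2=\frac{2G_\mu^2\sigma_\mu^2(L_\mu^2+\mu^2)}{\mu^4B},\qquad
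P_3=\frac{16\rho\eta^2L_\mu^2G_\mu^2(G_\mu^2+\mu^2)S_\mu}{3\mu^8(1-\sqrt\rho)^2}.
\end{align*}
The expectation in $P_1$ is implicit in their statement. It can be dropped if the common starting point is given the index $1$, which changes none of our proofs. Their Theorem 1 asserts that
\begin{align}\label{printed}
R_T\le P_1+P_2+P_3\qquad\text{whenever}\qquad \eta L_\mu<\min\Big\{\frac{\mu(1-\sqrt\rho)}{8G_\mu\sqrt\rho},\,1\Big\}.
\end{align}
At the end of their proof, a coefficient containing $G_\mu^2/\mu^4$ is multiplied by the bound of their Lemma 3, which contains $G_\mu^2/\mu^2$. The product $G_\mu^4/\mu^6$ is recorded as $G_\mu^2/\mu^8$. With this slip repaired, the last term of \eqref{printed} is $\mu^2G_\mu^2P_3$.

\begin{corollary}\label{cor:form}
If $\eta L_F\le1$, and in particular under the step-size condition in \eqref{printed}, then
\begin{align}\label{form}
R_T\le P_1+P_2+\min\{\mu^2G_\mu^2,\ \mu^4\}\,P_3 .
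\end{align}
Consequently:
\begin{itemize}
\item[(a)] For every $\mu>0$, the repaired form of \eqref{printed} holds.
\item[(b)] For $\mu\le1$, \eqref{printed} holds as printed.
\item[(c)] For $\mu\ge1$, and any upper bounds $G,L,\sigma$ on $G_\mu,L_\mu,\sigma_\mu$, the $\mu$-free form of the theorem holds:
\begin{align*}
R_T\le P_1+\frac{2G^2\sigma^2(L^2+1)}{B}+\frac{16\rho\eta^2L^2G^2(G^2+1)[8\sigma^2(L^2+1)+G^2]}{3(1-\sqrt\rho)^2}.
\end{align*}
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

The rate stated by \citet[Corollary 1]{dr} for $\mu\ge1$ can be read directly from \eqref{main}, for every $\mu>0$ and with no lower bound on $T$.

\begin{corollary}\label{cor:rate}
Let $L\ge L_F$, $\eta=1/(2L+\sqrt{T/K})$ and $B=\lceil\sqrt{KT}\rceil$. Then
\begin{align}
R_T\le\frac{2H+a}{\sqrt{KT}}+\frac{4LH}{T}+\frac{\rho\,b\,v^2}{(1-\sqrt\rho)^2}\cdot\frac KT=\mathcal O\Big(\frac1{\sqrt{KT}}+\frac KT\Big).
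\end{align}
For $\mu\ge1$, the quantities $H,a,b,v$ are bounded independently of $\mu$.
\end{corollary}
\begin{proof}
In \eqref{main}, use $0\le F\le H$ and $\eta^2\le K/T$. The last claim follows from \eqref{abv} and $H\le e^M$.
\end{proof}

\section{A Two-Device Example}\label{sec:ex}
\subsection{Setting}
Take $K=2$, $d=1$ and $\bm W=\lambda\bm I+(1-\lambda)\bm J$ with $0<\lambda<1$, so that $\rho=\lambda^2$. Fix smooth, compactly supported functions $\phi_1,\phi_2$ with
\[
\phi_1(x)=x^2-x,\qquad \phi_2(x)=x\qquad\text{on }[-1,1].
\]
For $\mu\ge\mu_0:=2\max_i\sup|\phi_i|$, give device $i$ a single data point, with loss $f_i=\mu\log(1+\phi_i/\mu)$. Then $F_i=1+\phi_i/\mu$, and there is no sampling noise. Both devices start at $0$.

\subsection{Tightness of the Network Term}
\begin{proposition}\label{prop}
This example satisfies Assumptions 1--5 with constants independent of $\mu\ge\mu_0$. For any fixed $\eta>0$, all sufficiently large $\mu$, and every $B$,
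\begin{align}\label{limit}
\lim_{T\to\infty}R_T=\frac{\rho\,\eta^2}{\mu^4(1-\sqrt\rho)^2}.
\end{align}
In particular, \eqref{printed} fails for a small fixed $\eta$ and suitably large $\mu$, $B$ and $T$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}
In this example $bv^2=\mathcal O(\mu^{-4})$, so the last term of \eqref{main} is attained up to a constant factor. Since $P_3=\mathcal O(\mu^{-6})$, any valid factor in front of $P_3$ must grow at least like $\mu^2$, as the one in \eqref{form} does.

\subsection{Limitations}
We do not determine the largest range of $\mu$ on which \eqref{printed} holds as printed. Like the original result, ours requires a bounded loss, concerns the averaged model, and deteriorates exponentially as $\mu\to0$. The constant in the $\mathcal O$-notation depends on $\rho$.

\section{Conclusion}\label{sec:concl}
The convergence of DR-DSGD follows from identity \eqref{key}, a contraction estimate and the descent inequality. This argument removes the graph-dependent restriction on the learning rate and gives the correct power of $\mu$ in the network term for large $\mu$.

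\appendix
\section{Appendix}
\subsection{Two standard facts}
If $\bm Y$ is the average of $B$ independent copies of a random vector with variance at most $s^2$, then for any fixed $\bm y$,
\begin{align}\label{bv}
\E\|\bm Y-\bm y\|^2=\E\|\bm Y-\E\bm Y\|^2+\|\E\bm Y-\bm y\|^2\le\frac{s^2}{B}+\|\E\bm Y-\bm y\|^2 .
\end{align}
If $\nabla f$ is $L$-Lipschitz, then
\begin{align}\label{smooth}
|f(\x+\bm y)-f(\x)-\langle\nabla f(\x),\bm y\rangle|\le\frac L2\|\bm y\|^2 .
\end{align}

\subsection{Proof of Lemma \ref{lem:one}}\label{app:l1}
Both $\hat f_i(\x)$ and $f_i(\z)$ are averages of losses, so they lie in $(-\infty,\mu\log H]$. On this interval, $y\mapsto e^{y/\mu}$ is at most $H$ and is $(H/\mu)$-Lipschitz. Hence $\|\bm u_i(\x)\|\le(H/\mu)\|\bm g_i(\x)\|$, and \eqref{bv} with $\bm y=\bm0$ gives the first claim. By the same two properties, \eqref{key} yields
\[
\|\bm u_i(\x)-\nabla F_i(\z)\|^2\le\frac{2H^2}{\mu^2}\|\bm g_i(\x)-\nabla f_i(\z)\|^2+\frac{2H^2G_1^2}{\mu^4}|\hat f_i(\x)-f_i(\z)|^2 .
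\]
Since $\nabla f_i$ is $L_1$-Lipschitz and $f_i$ is $G_1$-Lipschitz, \eqref{bv} gives
\[
\E\|\bm g_i(\x)-\nabla f_i(\z)\|^2\le\frac{\sigma_2^2}{B}+L_1^2\|\x-\z\|^2,\qquad
\E|\hat f_i(\x)-f_i(\z)|^2\le\frac{\sigma_1^2}{B}+G_1^2\|\x-\z\|^2 .
\]
Substituting these proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:two}}\label{app:l2}
We have $Kc_t^2=\E\|\bt^t(\bm I-\bm J)\|_F^2$. Since $\bm W\bm J=\bm J\bm W=\bm J^2=\bm J$, the update \eqref{update} gives
\[
\bt^{t+1}(\bm I-\bm J)=\bm A(\bm W-\bm J),\qquad\text{where}\quad \bm A=\bt^t(\bm I-\bm J)-\eta\bm U^t .
\]
The matrix $\bm A$ is independent of the current $\bm W$, and $(\bm W-\bm J)(\bm W-\bm J)^\top=\bm W^\top\bm W-\bm J$. Applying Assumption 5 to each row of $\bm A$, we get $Kc_{t+1}^2\le\rho\,\E\|\bm A\|_F^2$. Lemma \ref{lem:one}, applied conditionally on $\bt^t$, gives $\E\|\bm U^t\|_F^2\le Kv^2$. The triangle inequality for the norm $(\E\|\cdot\|_F^2)^{1/2}$ now yields
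\[
c_{t+1}\le\sqrt\rho\,(c_t+\eta v).
\]
The right-hand side of \eqref{cons} is the fixed point of this recursion, and $c_0=0$. The claim follows by induction. \qed

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}
By \eqref{smooth} and $\eta L_F\le1$,
\[
F(\bbt^{t+1})-F(\bbt^t)\le-\eta\langle\nabla F(\bbt^t),\bar{\bm u}^t\rangle+\frac\eta2\|\bar{\bm u}^t\|^2
=-\frac\eta2\|\nabla F(\bbt^t)\|^2+\frac\eta2\|\bar{\bm u}^t-\nabla F(\bbt^t)\|^2 .
\]
By convexity of the squared norm and Lemma \ref{lem:one}, applied conditionally on $\bt^t$,
\[
\E\|\bar{\bm u}^t-\nabla F(\bbt^t)\|^2\le\frac1K\sum_{i=1}^K\E\|\bm u_i(\bt_i^t)-\nabla F_i(\bbt^t)\|^2\le\frac aB+b\,c_t^2 .
\]
Combining these with Lemma \ref{lem:two}, we obtain
\[
\E\|\nabla F(\bbt^t)\|^2\le\frac2\eta\,\E\big[F(\bbt^t)-F(\bbt^{t+1})\big]+\frac aB+\frac{\rho\,\eta^2\,b\,v^2}{(1-\sqrt\rho)^2}.
\]
Averaging over $t=1,\dots,T$ and using $F(\bbt^{T+1})\ge F_{\inf}$ gives \eqref{main}. \qed

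\subsection{Proof of Corollary \ref{cor:form}}\label{app:cor}
Only constants have to be compared. Let $Q$ be the last term of \eqref{main}. Since $H\le\min\{G_\mu,L_\mu\}$,
\[
a\le\frac{2G_\mu^2\sigma_\mu^2(\mu^2+L_\mu^2)}{\mu^4},\qquad
b\le\frac{2L_\mu^2G_\mu^2(\mu^2+G_\mu^2)}{\mu^4},\qquad
v^2\le\frac{H^2S_\mu}{\mu^2}\le\frac{G_\mu^2S_\mu}{\mu^2}.
\]
Thus $a/B\le P_2$ and $Q\le\frac38\mu^2G_\mu^2P_3$. This proves (a), and it does so for any choice of $G_2(\mu),L_2(\mu)\ge H$.

For the factor $\mu^4$, we use the classical Landau--Hadamard inequality $\|\nabla f_i\|^2\le2ML_1$. To verify it, apply \eqref{smooth} to $f_i$ with the increments $\pm\bm y$, where $\bm y=\nabla f_i(\x)/L_1$:
\[
2M\ge f_i(\x+\bm y)-f_i(\x-\bm y)\ge2\langle\nabla f_i(\x),\bm y\rangle-L_1\|\bm y\|^2=\frac{\|\nabla f_i(\x)\|^2}{L_1}.
\]
We may therefore apply Theorem \ref{thm} with $G_1$ replaced in \eqref{abv} by $\min\{G_1,\sqrt{2ML_1}\}$, which preserves the three bounds above. With $m=M/\mu$, and using $1+4m^2\le2e^{2m^2}$, we then have
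\[
bv^2\le\frac{2L_1^2\,e^{4m}(1+4m^2)S_\mu}{\mu^4}\le\frac{4L_1^2\,G_2(\mu)^4S_\mu}{\mu^4}\le\frac{4L_\mu^2G_\mu^4S_\mu}{\mu^4}.
\]
Hence $Q\le\frac34\mu^4P_3$, which completes the proof of \eqref{form}. Part (b) follows because $\mu^4\le1$. For (c), use $(y+\mu^2)/\mu^4\le y+1$, valid for $y\ge0$ and $\mu\ge1$, in $P_2$ and in $\mu^4P_3$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
For $\mu\ge\mu_0$ we have $|\phi_i|/\mu\le1/2$, and
\[
|f_i|\le2|\phi_i|,\qquad f_i'=\frac{\phi_i'}{1+\phi_i/\mu},\qquad f_i''=\frac{\phi_i''}{1+\phi_i/\mu}-\frac{(f_i')^2}{\mu},\qquad F''=\frac{\phi_1''+\phi_2''}{2\mu}.
\]
All four are bounded uniformly in $x$ and $\mu$. The assumptions therefore hold with fixed $M,G_1,L_1,L_F$ and $\sigma_1=\sigma_2=1$. It follows that $G_\mu,L_\mu,\sigma_\mu$ are bounded on $\mu\ge\mu_0$.

Put $\alpha=\eta/\mu$ and $s=\alpha\lambda/(1-\lambda)$, and take $\mu$ so large that $\alpha\le1/2$ and $s\le1/4$. On $[-1,1]^2$, the update \eqref{update} is the affine map
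\[
\Psi(x_1,x_2)=\big((1-2\alpha)x_1+\alpha,\ x_2-\alpha\big)\bm W .
\]
The point $(0,-2s)$ is fixed. Indeed, $(\alpha,-2s-\alpha)$ has mean $-s$ and deviations $\pm(s+\alpha)$ from that mean, which $\bm W$ shrinks to $\pm\lambda(s+\alpha)=\pm s$.

The columns of $\bm W$ sum to one and its entries are at least $(1-\lambda)/2$. So $\Psi$ contracts the maximum norm by the factor $1-\alpha(1-\lambda)<1$. In that norm, the closed ball of radius $2s$ about the fixed point contains $(0,0)$ and lies in $[-1,1]^2$. The iterates thus stay in this ball, and $\bbt^t\to-s$. Since $F'(x)=x/\mu$ on $[-1,1]$, we get $R_T\to s^2/\mu^2$, which is \eqref{limit}.

Finally, fix $\eta$ with $\eta\sup_{\mu\ge\mu_0}L_\mu<1$. For large $\mu$, the step-size condition in \eqref{printed} holds, and $P_3=\mathcal O(\mu^{-6})$ is strictly smaller than the limit \eqref{limit}. Fix such a $\mu$. The iterates do not depend on $B$, while $P_1+P_2\to0$ as $T,B\to\infty$. Hence $R_T>P_1+P_2+P_3$ for all large $T$ and $B$. \qed

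\end{document}
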